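# Every Orbit of a Dense Sequence Memory Follows the Mean-Field Law at Almost All Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the noiseless parallel dynamics of a dense associative memory that stores a cycle of order $N^{n-1}$ random binary patterns in $N$ neurons, at a fixed interaction order $n\ge3$. Generating functional analysis predicts a recursion for the overlap during a fixed number of steps after a random cue. We prove that, with high probability, *every* orbit follows the many-pattern form of this recursion to any prescribed accuracy, except at an arbitrarily small fraction of the steps of any sufficiently long time interval. The initial state may depend on the patterns, and there is no upper limit on the time. Consequently, above the predicted critical loading rate no limit cycle has a nonvanishing mean overlap with the patterns. Below it, there are closed paths that recall the entire sequence and obey the update rule exactly, except that an arbitrarily small fraction of the neurons is corrected at an arbitrarily small fraction of the steps. Weak and infrequent random kicks also sustain recall for an exponentially long time. The predicted capacity is thus sharp for approximate limit cycles and is an upper bound for exact ones. Whether exact cycles exist all the way up to it remains open.

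## I. Introduction

An associative memory represents stored patterns by attractors of a recurrent network [1]. Replacing pairwise couplings by $n$-body couplings raises the number of storable patterns to order $N^{n-1}$ [2]. Shifting one pattern index in the Hebbian rule makes the network move from each pattern to the next [3], so that the relevant attractor becomes a limit cycle.

Such networks have no energy function, and they have mainly been studied by dynamical mean-field methods. Düring, Coolen and Sherrington obtained the capacity $0.269$ for pairwise couplings [4], and Ref. [5] extends this theory to other dynamical attractors. For higher-order couplings, Chaudhry *et al.* estimated the capacity for recall without errors, which is of order $N^{n-1}/\log N$ [6].

Mishima, Sakata and Mimura [7] recently treated recall with a positive fraction of errors, building on the generating functional analysis (GFA) of Ref. [8]. For $n\ge3$ they derived a recursion of Amari–Maginu type [9],
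$$m^{(t+1)}=\operatorname{erf}\Big((m^{(t)})^{n-1}/\sqrt{2\alpha}\Big),$$
where $\alpha$ is the loading rate. They identified the capacity of the limit cycle with the value $\alpha_c$ at which the positive fixed points disappear. For $n=3$ this gives $\alpha_c\approx0.252$.

This identification goes beyond the derivation. The GFA fixes the number of steps before letting $N\to\infty$, whereas one passage through the sequence takes order $N^{n-1}$ steps. It also starts from a random cue, whereas the states of a limit cycle are selected by the patterns themselves. The calculation therefore excludes neither retrieval cycles above $\alpha_c$ nor a slow loss of retrieval below it.

Existing rigorous methods do not settle these questions. Mean-field limits of random networks have been established on bounded time intervals [10,11]; see Ref. [12] for a recent review and extensions. Bounds that hold simultaneously for all states near a pattern, in the manner of Newman [13], lose a constant factor in the load. The limit cycles of Ref. [14] use specially designed couplings, and the cycles of random threshold networks have been analyzed heuristically [15].

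In this paper we prove that the mean-field law governs every orbit of the noiseless network, for each fixed $n\ge3$ and each loading rate. In a window of any fixed length, the number of steps at which the law fails by more than $\varepsilon$ is bounded independently of that length. This excludes retrieval cycles above $\alpha_c$, even if a small fraction of the neurons may be corrected at every step. Below $\alpha_c$ we construct cycles that recall the whole sequence with arbitrarily small and infrequent corrections. We do not remove these corrections altogether.

The proof combines an entropy inequality with topological recurrence. The inequality says that the crosstalk along a path can deviate from a Gaussian only to the extent that the path cannot be reconstructed from its own fields. Inequalities of this first-moment type were used by Backhausz and Szegedy for eigenvectors of random regular graphs [16]. We also use a limiting form of the magnetization dynamics of Mézard and Sakellariou [17], and the recursion for the overlap of two trajectories familiar from Ref. [18].

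Section II defines the model. Section III introduces the two propositions on which the analysis rests. Section IV states and proves the main theorems, and Section V discusses their scope. The appendices prove the propositions and an elementary lemma.

## II. Model

### A. Update rule

Fix $p=n-1\ge2$ and $\alpha>0$, and set $M=\lfloor\alpha N^p/(2p-1)!!\rfloor$. Our $\alpha$ is the loading rate $\alpha_n'$ of Ref. [7]. The patterns $\xi^\mu\in\{\pm1\}^N$, with $\mu$ taken modulo $M$, have independent uniform entries. "With high probability" (w.h.p.) refers to the patterns as $N\to\infty$. All constants may depend on $n$ and $\alpha$.

Write $\langle u,v\rangle=N^{-1}\sum_iu_iv_i$ and $\|u\|^2=\langle u,u\rangle$. A *state* is a vector $S\in\{\pm1\}^N$, and its overlaps are $m_\mu(S)=\langle\xi^\mu,S\rangle$. Up to an irrelevant positive factor, the local field of Ref. [7] is
$$h_i(S)=\sum_\mu\xi_i^{\mu+1}\Big(\frac1N\sum_{j\ne i}\xi_j^\mu S_j\Big)^p.\tag{1}$$

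An *orbit* satisfies $S^{t+1}=\operatorname{sgn}h(S^t)$, and a *limit cycle* is a periodic orbit. An *$\eta$-orbit* is a sequence in which each $S^{t+1}$ differs from $\operatorname{sgn}h(S^t)$ at no more than $\eta N$ sites. Every orbit is an $\eta$-orbit.

We also use the *kicked dynamics*
$$S^{t+1}=\operatorname{sgn}\big(h(S^t)+\sigma_tg^t\big),\qquad \sigma_t=\begin{cases}\sigma&\text{if }W\text{ divides }t,\\0&\text{otherwise,}\end{cases}\tag{2}$$
where the $g^t$ are independent standard Gaussian vectors and $W$ is a positive integer. A *cue of quality $m_0$* is obtained by flipping each entry of $\xi^0$ independently with probability $(1-m_0)/2$.

### B. Signal, crosstalk and the mean-field law

An arbitrary state may overlap with several patterns. Let $I(S)=\{\mu:|m_\mu(S)|>N^{-1/10}\}$, and define the signal $b$ and the crosstalk $Z$ by
$$b(S)=\sum_{\mu\in I(S)}m_\mu(S)^p\,\xi^{\mu+1},\qquad h(S)=b(S)+\sqrt\alpha\,Z(S).\tag{3}$$
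The mean-field law treats $Z(S)$ as independent standard Gaussian noise. Its prediction for the next overlaps, and the *defect* of a step $S\to S'$, are
$$\Psi^\sigma_\mu(S)=\Big\langle\xi^\mu,\operatorname{erf}\frac{b(S)}{\sqrt{2(\alpha+\sigma^2)}}\Big\rangle,\qquad \Delta_\sigma(S,S')=\max_\mu\big|m_\mu(S')-\Psi^\sigma_\mu(S)\big|.\tag{4}$$

With a single condensed pattern and $\sigma=0$, this is the recursion of Ref. [7]. Its map and critical loading rate are
$$f(m)=\operatorname{erf}\frac{m^p}{\sqrt{2\alpha}},\qquad \alpha_c=\max_{0<m<1}\frac{m^{2p}}{2(\operatorname{erf}^{-1}m)^2}.\tag{5}$$
For $\alpha>\alpha_c$ we have $f(m)<m$ on $(0,1]$. For $\alpha<\alpha_c$ there are exactly two positive fixed points $m_u<m_s$, and on $(0,1]$ the inequality $f(m)>m$ holds precisely between them (Appendix C).

Let $\mathcal G_N$ be the event that every entrywise product of between $1$ and $\log N$ distinct patterns has site average at most $N^{-1/3}$ in absolute value. By Hoeffding's inequality, $\mathcal G_N$ holds w.h.p.

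**Lemma 1.** *On $\mathcal G_N$, for large $N$, the following hold uniformly in $S$ and $\mu$.*

(i) *$|I(S)|\le2N^{1/5}$ and $\|b(S)\|\le2$. The $j$ largest terms of $b(S)$ approximate it within $3/\sqrt j$ in norm.*

(ii) *$|\Psi^\sigma_{\mu+1}(S)|\le f(|m_\mu(S)|)+o(1)$.*

(iii) *$|\Psi^\sigma_{\mu+1}(S)-f(m_\mu(S))|\le c_1\big(\sigma+\max_{\nu\ne\mu}|m_\nu(S)|\big)+o(1)$ for a constant $c_1$.*

The proof is in Appendix C.

## III. Analysis

### A. Single-site limits and the entropy inequality

We argue by contradiction along deterministic sequences with $N\to\infty$. Each term of such a sequence consists of patterns in $\mathcal G_N$, a list of states, and a list $g=(g^1,g^2,\dots)$ of vectors in $\mathbb R^N$. The vectors $g^j$ supply the kicks and some auxiliary randomness.

Choose a site uniformly at random. At this site, record the entries of the states, of their crosstalks, of $g$, and of countably many patterns whose indices may depend on $N$. A *limit* is a subsequential limit in distribution of these variables. We keep the same symbols for the limiting variables, write $\mathsf P$ and $\mathsf E$ for their law and expectation, and let $Y$ denote $g$ together with the recorded patterns.

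By Lemma 1(i), a signal $b(S)$ becomes a function of $Y$ if we record its patterns in decreasing order of overlap and let their coefficients converge. We always do this for the signals that we use.

Define
$$C(q)=\frac{E[z^pz'^p]}{(2p-1)!!}=\sum_{k=0}^pC_kq^k,\tag{6}$$
where $z,z'$ are standard Gaussians with correlation $q$. The coefficients are nonnegative, $C(0)<1$ and $C(1)=1$. This is the normalized noise covariance of Ref. [7].

For a finite list $X=(X^1,\dots,X^k)$ of states, let $\gamma_X$ be the centered Gaussian law with covariance $C(\mathsf EX^aX^{a'})$. We measure the failure of the mean-field picture by the relative entropy
$$D(X)=\mathrm{KL}\big(\operatorname{law}(Y,Z(X))\,\big\|\,\operatorname{law}(Y)\otimes\gamma_X\big).$$
It can only increase when states are added. Below, $H(\cdot\mid\cdot)$ is conditional Shannon entropy and $H_2$ is the binary entropy function.

**Definition 1.** A sequence is *regular* if the following three conditions hold.

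1. The site distributions of $Z(S)$ are tight as $N\to\infty$, uniformly over all states.
2. In every limit, the $g^j$ are independent standard Gaussians, independent of the patterns.
3. In every limit, every finite list of states, however chosen, satisfies
$$D(X)\le H\big(X\mid Y,Z(X)\big).\tag{7}$$

A list of states in a regular sequence is *tame* if, for every finite sublist $X$, every further finite list $X'$ and every limit,
$$D(X,X')\le\log2+H\big(X'\mid Y,Z(X),Z(X')\big).\tag{8}$$

Informally, a tame list contains no more freedom than the choice of one initial state. Call a step $S\to S'$ *admissible* if $S'$ differs from $\operatorname{sgn}(h(S)+\sigma g^j)$ at $o(N)$ sites, for some fixed $\sigma\ge0$ and $j$.

**Proposition 1.**

(a) *There are events $\mathcal R_N\subset\mathcal G_N$, holding w.h.p., with the following property. Suppose that the patterns of a sequence lie in $\mathcal R_N$, and that $E_N$ are events for $g$ of standard Gaussian probability $e^{-o(N)}$. Then one can choose $g\in E_N$ so that the sequence is regular.*

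(b) *Regularity and tameness are equivalent to countably many bounds on upper limits of finite-$N$ quantities, each involving finitely many members of the list.*

(c) *In a regular sequence, a finite list generated from one state by admissible steps is tame. Given a limit of a tame list, every $\pm1$-valued function of $Y$ and the crosstalks is the limit of a state. After passing to a subsequence, any such state can be adjoined without destroying tameness.*

The proof is in Appendix A. Part (b) allows *diagonal sequences*. Suppose that we have regular sequences carrying longer and longer tame lists. From the $k$-th sequence, take a term so late that the first $k$ applicable bounds hold within $1/k$. These terms form a regular sequence with an infinite tame list. Countably many other asymptotic bounds can be retained in the same way.

We record two consequences of (7). First, every state has $D(S)\le\log2$. Recall that $P(A)\log(1/Q(A))\le\mathrm{KL}(P\|Q)+\log2$ for any event $A$. It follows that there is a constant $\Theta$, and for every $\eta>0$ there is $\theta>0$, such that
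$$\#\{i:|h_i(S)|\le\Theta\}\ge\frac N2,\qquad\#\{i:|h_i(S)|\le\theta\}\le\frac{\eta N}2\tag{9}$$
for all $S$, on $\mathcal R_N$ and for large $N$. Indeed, a sequence of counterexamples would have a limit with $D(S)>\log2$.

Second, consider an admissible step and put $B=b(S)+\sigma g^j$. Since $D(S)$ is finite, $B+\sqrt\alpha Z(S)$ is almost surely nonzero in the limit. Hence $S'=\operatorname{sgn}(B+\sqrt\alpha Z(S))$ is a function of $Y$ and $Z(S)$. Record the pattern $\xi$ that attains the maximum in (4), and set $\chi(Y,z)=\xi\operatorname{sgn}(B+\sqrt\alpha z)$. With $z$ an independent standard Gaussian, Pinsker's inequality gives
$$\lim\Delta_\sigma(S,S')=\big|\mathsf E\chi(Y,Z(S))-E\chi(Y,z)\big|\le\sqrt{2D(S)}.\tag{10}$$

### B. Bundles of separated paths

For a path from an arbitrary state, (7) gives only $D\le\log2$. This does not bound the number of defective steps, because crosstalks at different times are correlated and one deviation might be reused indefinitely. The next proposition excludes such reuse.

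**Definition 2.** Fix $\sigma\ge0$, $W\ge1$ and $s\in(0,1)$. A *bundle of length $L\le\infty$* is a tame list $(S^{t,a})$, with $0\le t\le L+1$ and $a=1,2,\dots$, that has the following two properties for $t\le L$.

1. The step $S^{t,a}\to S^{t+1,a}$ is admissible with kick $\sigma_tg^{t,a}$, where the $g^{t,a}$ are distinct members of $g$.
2. If $t\in\{1,W+1,2W+1,\dots\}$ and $a\ne a'$, then $\limsup_N\langle S^{t,a},S^{t,a'}\rangle\le1-s$.

**Proposition 2.** *For every $\varepsilon>0$ there is $L_0=L_0(\varepsilon,s,\sigma,W)$ such that no bundle of finite length $L\ge L_0$ satisfies*
$$\liminf_N\Delta_{\sigma_L}(S^{L,a},S^{L+1,a})\ge\varepsilon\quad\text{for all }a.$$

The proof is in Appendix B. The weak limit of the paths as $a\to\infty$ obeys a closed dynamics on a compact space. A recurrent orbit of this dynamics can be reconstructed from its own future, so (7) makes its crosstalk exactly Gaussian. With Gaussian crosstalk, the averaged dynamics is contracting. The bundle therefore approaches a reference bundle that starts from random states and has $D=0$.

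## IV. Main Results

### A. The mean-field law along every orbit

**Theorem 1.** *Let $n\ge3$, $\alpha>0$ and $\varepsilon>0$. There is a constant $K$ such that, for every fixed $T$, there is $\eta>0$ for which the following holds w.h.p. Every $\eta$-orbit, and in particular every orbit, has at most $K$ steps with $\Delta_0(S^t,S^{t+1})>\varepsilon$ among any $T$ consecutive steps.*

*Proof.* Choose $s\in(0,1)$ with $2H_2(s/2)<\varepsilon^2$, and let $L=L_0(\varepsilon,s,0,1)$. We prove the assertion on $\mathcal R_N$ for large $N$.

Suppose that no $K$ works. Then for every $k$ there are a fixed $T$ and a sequence of $\eta$-orbits of length $T$, with $\eta\to0$, that have more than $k(L+1)$ defective steps. By Proposition 1, we may take the sequence to be regular, and the orbit is then tame. Pass to a subsequence on which a limit exists and the defective times are fixed. Select defective times $t_1<\dots<t_k$ with $t_1\ge L$ and $t_{a+1}-t_a>L$, and put
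$$S^{t,a}=S^{t_a-L+t},\qquad0\le t\le L+1.$$

These segments are separated. To see this, suppose that $\mathsf ES^{t,a}S^{t,a'}>1-s$ for some $a<a'$ and $t\le L$. Let $X$ be the part of the orbit from $S^{t,a}$ to $S^{t,a'}$. It contains $S^{t_a}$. Every state of $X$ except the first is a function of $Y$ and $Z(X)$, and the first differs from the last with probability less than $s/2$. By (7) and Fano's inequality,
$$D(S^{t_a})\le D(X)\le H_2(s/2)<\varepsilon^2/2.$$
This contradicts (10), since the step at time $t_a$ is defective.

A diagonal sequence in $k$ now gives a bundle of length $L$ whose final steps are all defective. This contradicts Proposition 2. ∎

Cutting a longer interval into windows of length $T_0\ge2K/\varepsilon$ gives the following form, in which the time is unrestricted.

**Corollary 1.** *For $n\ge3$, $\alpha>0$ and $\varepsilon>0$, there are $T_0$ and $\eta>0$ such that the following holds w.h.p. For every $\eta$-orbit and every $T\ge T_0$, at most $\varepsilon T$ of any $T$ consecutive steps have defect larger than $\varepsilon$.*

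### B. Weak kicks remove the exceptional steps

**Theorem 2.** *Let $n\ge3$, $\alpha>0$, $\sigma>0$, $W\ge1$ and $\varepsilon>0$. There are $L_0$ and $c>0$ such that w.h.p. the kicked dynamics satisfies*
$$\Pr\big(\Delta_{\sigma_t}(S^t,S^{t+1})>\varepsilon\big)\le e^{-cN}\tag{11}$$
*for every initial state and every $t\ge L_0$. The probability is over the kicks, with the patterns fixed. If $S^0$ is a cue of fixed quality $m_0$ and the probability includes the cue, then (11) holds for all $t\ge0$, with $c$ depending also on $m_0$.*

*Proof.* Consider two runs with independent kicks. By the first bound in (9), at a kick at least $N/2$ sites disagree with conditional probability at least $\Pr(\sigma z>\Theta)$, independently. Thus, for some $s=s(\sigma)>0$, the overlap of the runs just after a kick is at most $1-s$, except with exponentially small probability. Take $L_0=L_0(\varepsilon,s,\sigma,W)$.

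Fix $L\ge L_0$, and suppose that (11) at time $L$ fails on $\mathcal R_N$ for every $c$. Then along a sequence of patterns and initial states, a defect at time $L$ has probability $e^{-o(N)}$. For each fixed $k$, the probability that $k$ independent runs are all defective at time $L$ and are separated after each kick is also $e^{-o(N)}$.

By Proposition 1(a), we can choose their kicks in this event so that the sequence is regular. The runs have a common initial state and therefore form a tame list. A diagonal sequence in $k$ contradicts Proposition 2.

This proves (11) for $L_0\le t<L_0+W$, uniformly in the initial state. For later times, apply the Markov property at a suitable multiple of $W$.

Finally, a cue can be generated from $\xi^0$ and one member of $g$. All states of a run from a cue are then functions of $Y$ and the crosstalks of the run, so (7) gives $D=0$. By Proposition 1(a) and (10), a defect at a fixed time $t<L_0$ cannot have probability $e^{-o(N)}$. ∎

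### C. Storage capacity

**Theorem 3.** *Let $n\ge3$ and $\varepsilon>0$.*

(a) *If $\alpha>\alpha_c$, there are $T_0$ and $\eta>0$ such that w.h.p. every $\eta$-orbit satisfies*
$$\frac1T\sum_{t<T}\max_\mu|m_\mu(S^t)|\le\varepsilon\qquad\text{for all }T\ge T_0.$$
*In particular, this bound holds for the average over any limit cycle, whatever its period.*

(b) *If $\alpha<\alpha_c$ and $m_0\in(m_u,1]$, there are $\sigma_0>0$ and $t_0$ with the following property. For every $\sigma\in(0,\sigma_0]$ and $W\ge1$ there is $c>0$ such that, w.h.p., the kicked dynamics from a cue of quality $m_0$ satisfies*
$$|m_t(S^t)-m_s|\le\varepsilon\qquad\text{for all }t_0\le t\le e^{cN}$$
*with probability at least $1-e^{-cN}$.*

(c) *If $\alpha<\alpha_c$, then for every $\eta>0$ and $W\ge1$ there is w.h.p. a periodic $\eta$-orbit with $|m_t(S^t)-m_s|\le\varepsilon$ for all $t$. Its period is a multiple of $M$, and $S^{t+1}=\operatorname{sgn}h(S^t)$ holds exactly unless $W$ divides $t$.*

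*Proof.* (a) Put $r_t=\max_\mu|m_\mu(S^t)|$, and apply Corollary 1 with a small accuracy $\delta$. By Lemma 1(ii), $r_{t+1}\le f(r_t)+2\delta$ at all but $\delta T$ steps. Summation gives
$$\frac1T\sum_{t<T}\big(r_t-f(r_t)\big)\le3\delta+\frac1T.$$
The function $r-f(r)$ is nonnegative on $[0,1]$ and bounded away from zero on $[\varepsilon/2,1]$. The claim follows for small $\delta$ and large $T_0$.

(b) Put $a_t=m_t(S^t)$ and $\rho_t=\max_{\nu\ne t}|m_\nu(S^t)|$. By Lemma 1, a step with defect at most $\delta$ satisfies
$$\rho_{t+1}\le f(\rho_t)+2\delta,\qquad|a_{t+1}-f(a_t)|\le c_1(\sigma+\rho_t)+2\delta.\tag{12}$$
Except with exponentially small probability, the cue has $\rho_0\le3\delta$ and $|a_0-m_0|\le\delta$. Since $f(\rho)=O(\rho^2)$, the bound $\rho_t\le3\delta$ propagates under (12) when $\delta$ is small. Then $a_t$ follows $f$ with error $O(\delta+\sigma)$ per step.

The iterates of $f$ from $m_0$ converge to $m_s$, and $f$ maps every small closed interval centered at $m_s$ into its interior. For small $\delta$ and $\sigma_0$, it follows that $|a_t-m_s|\le\varepsilon$ from a fixed time $t_0$ on, for as long as all defects are at most $\delta$. Theorem 2 and a union bound over time complete the proof.

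(c) Take $\delta$ and $\sigma_0$ as in (b), with $m_0=1$. By the second bound in (9), we can fix $\sigma\le\sigma_0$ so small that, from any state, a kick changes more than $\eta N$ signs with exponentially small probability. Call a step *good* if its defect is at most $\delta$ and its kick changes at most $\eta N$ signs.

Let $L\ge L_0$ be a multiple of $W$, with $L_0$ from Theorem 2 at accuracy $\delta$. Call a state *safe* if the first $L$ steps from it are all good with probability at least $1/2$. By Theorem 2, $\xi^0$ is safe.

From every safe state, some path of $L$ good steps ends in a safe state. Otherwise a step that is not good would occur at a time in $[L,2L)$ with probability at least $1/4$, whereas this probability is exponentially small.

Concatenation gives an infinite path of good steps from $\xi^0$. By (12), it has the required overlap for all $t\ge t_0$. Among the times $t\ge t_0$ that are multiples of $MW$, some state occurs twice. The segment between the two occurrences is the desired cycle. ∎

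## V. Discussion and Conclusion

We have shown that a recursion derived for a few steps from a random cue constrains all orbits of the noiseless network, on all long time scales. In particular, no choice of initial state or period yields a retrieval cycle above $\alpha_c$.

Theorem 3(a) and (c) identify $\alpha_c$ as the exact threshold for retrieval cycles with an arbitrarily small tolerance per step. Formula (5) is strictly decreasing in $n$. For such cycles, this answers the question of Ref. [7] of whether the decline of the normalized capacity with the interaction order is a property of the cycles themselves.

Several limits of the results should be kept in mind. Theorem 1 permits rare defective steps, and one such step could end retrieval. For this reason we have not proved that the unperturbed orbit from a cue completes the sequence, or that exact limit cycles exist, for every $\alpha<\alpha_c$. The period in Theorem 3(c) may be a large multiple of $M$. The constants come from compactness and are not explicit. Theorem 3 does not cover $\alpha=\alpha_c$. The proofs also exclude $n=2$, where the crosstalk variance depends on the state.

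## Appendix A: Proof of Proposition 1

### 1. Finite-size form of the inequalities

For a finite list $X$, integers $k,\ell\ge0$ and a smooth compactly supported function $\zeta$, define
$$\mathcal T_\zeta(X)=\max\Big\{\frac1N\sum_i\zeta(X'_i,Y_i,Z_i)-\log\frac1N\sum_i\sum_{x\in\{\pm1\}^k}\int e^{\zeta(x,Y_i,z)}\gamma_{X,X'}(dz)\Big\}.$$
The maximum is over all lists $X'$ of $k$ states and all choices of $\ell$ patterns. Here $Y$ consists of these patterns and $g^1,\dots,g^\ell$, the vector $Z$ consists of the crosstalks of $X$ and $X'$, and $\gamma_{X,X'}$ uses the finite-$N$ overlaps. It suffices to let $\zeta$ range over a countable set that is dense in the supremum norm.

The Donsker–Varadhan formula [19] states that $\mathrm{KL}(P\|Q)=\sup_\zeta\{\int\zeta\,dP-\log\int e^\zeta dQ\}$. By this formula and the chain rule, in any limit the supremum over $\zeta$ of the expression in braces is
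$$D(X,X')-H\big(X'\mid Y,Z(X),Z(X')\big).$$
This quantity increases as coordinates are added to $Y$, and converges to its value for the full $Y$. Hence, in a regular sequence, (8) is equivalent to $\limsup_N\mathcal T_\zeta(X)\le\log2$ for all $\zeta$.

Likewise, given tightness, (7) is equivalent to
$$\limsup_N\mathcal T_\zeta(\emptyset)\le0\quad\text{for all }\zeta.\tag{A1}$$
Condition (A1) also implies tightness of the crosstalks. Take $k=1$, $\ell=0$ and $\zeta=-A\kappa(z)$, where $0\le\kappa\le1$ is a cutoff equal to $1$ outside a set of Gaussian measure $e^{-A}$. Then the site average of $\kappa(Z(S))$ is at least $1-(\log4+o(1))/A$ for all $S$.

Finally, condition 2 of Definition 1 is equivalent to the following, for a countable set of tests $\zeta$:
$$\max\Big|\frac1N\sum_i\big(\zeta(Y_i)-E_g\zeta(Y_i)\big)\Big|\to0.\tag{A2}$$
The maximum is over the $\ell$ patterns, and $E_g$ averages over standard Gaussian $g$. This proves (b).

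### 2. The first-moment bound

We claim that for fixed $\zeta$ and $\varepsilon>0$, and for large $N$,
$$\Pr\big(\mathcal G_N\text{ and }\mathcal T_\zeta(\emptyset)>\varepsilon\big)\le e^{-\varepsilon N/2}.\tag{A3}$$
The probability is over the patterns, and the bound is uniform in the deterministic list $g$.

Fix states $X^1,\dots,X^k$ and $\ell$ pattern indices. Let $J$ consist of these indices and $0$, and let $\mathcal A=\{\mu:\mu\notin J,\ \mu+1\notin J\}$. Define $w_{\mu i}\in\mathbb R^k$ by
$$w^a_{\mu i}=\alpha^{-1/2}(\tilde m^a_{\mu i})^p\,\mathbf 1\{|m_\mu(X^a)|\le N^{-1/10}\},\qquad\tilde m^a_{\mu i}=\frac1N\sum_{j\ne i}\xi^\mu_jX^a_j,$$
and put
$$\tilde Z_i=\sum_{\mu\in\mathcal A}\xi_i^{\mu+1}w_{\mu i},\qquad V_i=\sum_{\mu\in\mathcal A}w_{\mu i}w_{\mu i}^\top.$$
We have $|w_{\mu i}|=O(N^{-p/10})$. On $\mathcal G_N$, Lemma 1(i) gives $Z_i-\tilde Z_i=o(1)$ uniformly.

*Concentration of the covariance.* Let $\Gamma_0=\big(C(\langle X^a,X^{a'}\rangle)\big)_{a,a'}$. The variables $\sqrt N\tilde m^a_{\mu i}$ are normalized sums of independent signs. Their mixed moments converge uniformly to the Gaussian ones, and the truncation has negligible effect. Therefore $EV_i=\Gamma_0+o(1)$.

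An entry of $V_i$ is a sum of independent terms $v=w^a_{\mu i}w^{a'}_{\mu i}$ that satisfy
$$Ev^4=O(N^{-4p}),\qquad|v|\le O(N^{-(p-1)/5})\big[(\tilde m^a_{\mu i})^2+(\tilde m^{a'}_{\mu i})^2\big].$$
Since $p\ge2$ and $\sqrt N\tilde m$ is sub-Gaussian, $Ee^{2\lambda N|v|}=O(1)$ for every fixed $\lambda>0$. The inequality $e^y\le1+y+y^2e^{|y|}$ and Cauchy–Schwarz give
$$\log Ee^{\pm\lambda N(v-Ev)}=O(N^{2-2p}).$$
The sum of these bounds over $\mu$ is $O(1)$. As $\lambda$ is arbitrary, a deviation of fixed size has probability smaller than every exponential in $N$.

We may therefore take a union bound over all states, indices and sites. For every $\delta>0$, outside an event of superexponentially small probability,
$$\|V_i-\Gamma_0\|_{\rm op}\le\delta\quad\text{for all }i\tag{A4}$$
holds for all choices of states and indices.

*Gaussian replacement.* We use Lindeberg's method in multiplicative form. Condition on the patterns in $J$. For a matrix $\Sigma\succeq0$ and a standard Gaussian vector $G$, set
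$$u_i(z,\Sigma)=E\exp\zeta(X_i,Y_i,z+\Sigma^{1/2}G).$$
These functions are uniformly bounded below, and their first three derivatives in $z$ are uniformly bounded. A sign and a standard Gaussian have the same first two moments. Taylor's formula therefore gives, whenever $ww^\top\preceq\Sigma$,
$$\frac12\sum_\pm u_i(z\pm w,\Sigma-ww^\top)\le e^{c|w|^3}u_i(z,\Sigma).\tag{A5}$$

Reveal the remaining patterns in the order $1,2,\dots,M-1$. For $\mu\in\mathcal A$, the vectors $w_{\mu i}$ are known before $\xi^{\mu+1}$ is revealed, and the entries of $\xi^{\mu+1}$ are fresh independent signs. This is where the shifted index is used.

Let $\Gamma=\Gamma_0+\delta\,\mathrm{Id}$. Form the product
$$\prod_iu_i(\tilde Z_i,\Gamma-V_i)\exp\Big(-c\sum_\mu|w_{\mu i}|^3\Big)$$
with all sums over $\mu$ replaced by partial sums, and set it to zero once some $V_i\preceq\Gamma$ fails. By (A5), this process is a nonnegative supermartingale.

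On (A4), we have $\sum_\mu|w_{\mu i}|^3\le\max_\mu|w_{\mu i}|\operatorname{Tr}\Gamma=o(1)$ and $0\preceq\Gamma-V_i\preceq2\delta\,\mathrm{Id}$. Comparing the initial and final values yields
$$E\Big[\mathbf 1_{\rm(A4)}\,e^{\sum_i\zeta(X_i,Y_i,\tilde Z_i)}\,\Big|\,(\xi^\nu)_{\nu\in J}\Big]\le e^{(O(\sqrt\delta)+o(1))N}\prod_i\int e^{\zeta(X_i,Y_i,z)}\gamma_X(dz).$$

*Summation over states.* Sum this bound over all lists with a given overlap matrix, for which $\gamma_X$ is a fixed law $\gamma$. The sum of the products is at most
$$\prod_i\sum_x\int e^{\zeta(x,Y_i,z)}\gamma(dz)\le\Big(\frac1N\sum_i\sum_x\int e^{\zeta(x,Y_i,z)}\gamma(dz)\Big)^N.$$
There are only polynomially many overlap matrices and choices of indices. For small $\delta$, Markov's inequality gives (A3).

### 3. Proof of (a) and (c)

By (A3), Fubini's theorem and Markov's inequality, w.h.p. the patterns satisfy
$$\Pr\nolimits_g\big(\mathcal T_\zeta(\emptyset)>\varepsilon\big)\le e^{-\varepsilon N/4}.$$
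Enumerate the pairs $(\zeta,\varepsilon)$ with rational $\varepsilon>0$. Let $\mathcal R_N$ be the event that $\mathcal G_N$ holds and that this bound holds for the first $j_N$ pairs, where $j_N\to\infty$ slowly enough that $\mathcal R_N$ holds w.h.p.

A deviation of fixed size in (A2) also has exponentially small probability, by Hoeffding's inequality. For large $N$, an event of probability $e^{-o(N)}$ therefore contains a list $g$ that meets any prescribed finite set of these requirements. Letting that set grow slowly proves (a).

For (c), let $\bar X$ be generated from one state by admissible steps. All its other states are functions of $Y$ and $Z(\bar X)$, as shown before (10). For a sublist $X$, (7) gives
$$D(X,X')\le D(\bar X,X')\le\log2+H\big(X'\mid Y,Z(X),Z(X')\big).$$
We may have enlarged $Y$ to include the signals, but the inequality for a larger $Y$ implies it for a smaller one.

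Next let $V$ be a $\pm1$-valued function of $Y$ and the crosstalks. Approximate it in probability by $\pm1$-valued functions $V_j$ that depend on finitely many coordinates and are almost surely continuous. Evaluating $V_{j(N)}$ at each site, with $j(N)\to\infty$ slowly, gives a state whose limit is $V$.

To check tameness, apply (8) to the further list $(V,X')$ and let $X$ increase to the whole original list. The additional term $H(V\mid Y,Z(X))$ tends to zero. Countably many states can be adjoined successively by taking a diagonal subsequence. ∎

## Appendix B: Proof of Proposition 2

### 1. The averaged dynamics

Fix a limit of a tame list. Let $\mathcal F$ be generated by $Y$ and all crosstalks of the list. Let $\mathsf Q$ be the law on $\mathcal F$ under which $Y$ keeps its distribution and the crosstalks are independent of $Y$ and centered Gaussian, with covariance $C(\mathsf EXX')$. We write $\mathsf Q[\cdot]$ for its expectation. By (8) with $X'$ empty, $\mathrm{KL}(\mathsf P\|\mathsf Q)\le\log2$ on $\mathcal F$. Thus $\mathsf P\ll\mathsf Q$ on $\mathcal F$.

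Let $\mathcal X$ be the weak closure of the states of the list in $L^2(\mathsf P)$, whose norm we denote by $\|\cdot\|$. It is compact and metrizable, and its elements satisfy $|x|\le1$. The map
$$\psi(x)=\bigoplus_{k=0}^p\sqrt{C_k}\,x^{\otimes k},\qquad(\psi(x),\psi(x'))=C(\mathsf Exx'),$$
is weakly continuous on $\mathcal X$, as one sees by testing against elementary tensors. Hence $\psi(\mathcal X)$ lies in the closed span $\mathcal K$ of the images of the states.

Under $\mathsf Q$, the assignment $\psi(X)\mapsto Z(X)$ extends to a linear isometry $w\mapsto Z_w$ from $\mathcal K$ to a Gaussian space. We write $Z(x)=Z_{\psi(x)}$.

A *gain* is a measurable function $\varphi(Y,z)$ with values in $[-1,1]$. We give gains the weak topology of $L^2$, with $z$ a standard Gaussian independent of $Y$. They form a compact metrizable space, and those nondecreasing in $z$ form a closed subset. Define
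$$\Phi(\varphi,x)=E_z\,\varphi\Big(Y,\ Z(x)+\sqrt{1-C(\|x\|^2)}\,z\Big).$$
For a state $X$, this is simply $\varphi(Y,Z(X))$.

Let $A=A(Y)$ be bounded, and put $\mathcal E_w=\exp(Z_w-\|w\|^2/2)$. The products $A\mathcal E_w$ span a dense subspace of $L^2(\mathsf Q)$, and weighting by $\mathcal E_w$ shifts each $Z_v$ by $(w,v)$ [20]. With $\theta=(w,\psi(x))$ and $\theta'=(w,\psi(x'))$, we obtain
$$\mathsf Q[A\mathcal E_w\Phi(\varphi,x)]=E\big[A\,\varphi(Y,z)\,e^{\theta z-\theta^2/2}\big],\tag{B1}$$
$$\mathsf Q[A\mathcal E_w\Phi(\varphi,x)\Phi(\varphi',x')]=E\big[A\,\varphi(Y,z+\theta)\,\varphi'(Y,z'+\theta')\big],\tag{B2}$$
where $z,z'$ are standard Gaussians with correlation $C(\mathsf Exx')$.

If a uniformly bounded sequence of $\mathcal F$-measurable variables has convergent pairings with all $A\mathcal E_w$, it converges weak-$*$ in $L^\infty(\mathsf Q)$. Since $\mathsf P\ll\mathsf Q$, it then converges weakly in $L^2(\mathsf P)$. Thus (B1) shows that *$\Phi$ is jointly weakly continuous*.

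For nondecreasing gains, the right side of (B2) is continuous in $\theta$, $\theta'$ and the correlation, uniformly over the gains. This follows from the bound
$$E|\varphi(V)-\varphi(V')|\le2\sup_\tau\Pr(\tau\text{ lies between }V\text{ and }V')$$
for nondecreasing $\varphi$ with values in $[-1,1]$.

An *averaged orbit* is a finite or infinite sequence $x^t\in\mathcal X$, together with nondecreasing gains $\varphi^t$, such that $x^{t+1}=\Phi(\varphi^t,x^t)$.

### 2. Sampling an averaged orbit

Consider an averaged orbit for which $x^0$ is $\mathcal F$-measurable. From distinct members of $g$, form independent variables $U^{t,a}$ that are uniform on $[-1,1]$. By Proposition 1(c), we can adjoin the states
$$u^{0,a}=\operatorname{sgn}(x^0-U^{0,a}),\qquad u^{t+1,a}=\operatorname{sgn}\big(\varphi^t(Y,Z(u^{t,a}))-U^{t+1,a}\big).$$
We extend $\mathcal F$, $\mathsf Q$ and $\mathcal X$ accordingly.

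**Lemma 2.** *As $a\to\infty$, $u^{t,a}\to x^t$ weakly, and $\mathsf Eu^{t,a}u^{t',a}\to\mathsf Ex^tx^{t'}$ for $t\ne t'$.*

*Proof.* Approximate $d\mathsf P/d\mathsf Q$, $x^0$, the gains and any fixed test variable in $L^1$ by functions that involve only finitely many $g^j$. The resulting errors are uniformly small for large $a$. Indeed, $(Y,Z(u^{t,a}))$ has the same $\mathsf Q$-law for every $a$, and an independent uniform variable falls within $\delta$ of a given value with probability at most $\delta$.

After this replacement, and for large $a$, the $U^{t,a}$ are independent under $\mathsf Q$ of everything else in the expression. They can be integrated out using $E\operatorname{sgn}(x-U)=x$. Thus, in both assertions, we may replace $u^{0,a}$ by $x^0$ and $u^{t+1,a}$ by $\Phi(\varphi^t,u^{t,a})$.

The first assertion now follows by induction from the continuity of $\Phi$. It implies the second when $t=0<t'$. If the second holds for $(t,t')$, then the shifts and the correlation in (B2) converge, and it holds for $(t+1,t'+1)$. ∎

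### 3. Recurrent orbits have Gaussian crosstalk

Call an infinite averaged orbit *recurrent* if $x^0$ is a weak limit of $x^{t_j}$ for some $t_j\to\infty$.

**Lemma 3.** *If $(x^t)$ and $(y^t)$ are recurrent averaged orbits, then $\mathsf P=\mathsf Q$ on the $\sigma$-field generated by $Y$ and all $Z(x^t)$ and $Z(y^t)$.*

*Proof.* As a weak limit of $\mathcal F$-measurable variables, $x^0$ is $\mathcal F$-measurable. Let $u^{t,a}$ be samples of $(x^t)$.

Given $\delta>0$, the Banach–Saks theorem provides $k\ge\delta^{-2}$ distinct times $t_j\ge1$ with $\|k^{-1}\sum_jx^{t_j}-x^0\|\le\delta$. By Lemma 2, the differences $u^{t_j,a}-x^{t_j}$ are asymptotically orthogonal, with limiting norms at most $1$. Hence
$$\hat x^a=\frac1k\sum_ju^{t_j,a}\quad\text{satisfies}\quad\limsup_a\|\hat x^a-x^0\|\le2\delta.$$
It follows that
$$\mathsf P\big(u^{0,a}\ne\operatorname{sgn}(\hat x^a-U^{0,a})\big)\le\mathsf P\big(|\hat x^a-x^0|>\sqrt\delta\big)+\mathsf P\big(|x^0-U^{0,a}|\le\sqrt\delta\big)\le4\delta+\sqrt\delta+o(1).$$

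For $t\ge1$, the state $u^{t,a}$ is a function of $Y$ and $Z(u^{t-1,a})$. The last bound shows that the initial state can also be recovered, with small error, from $Y$ and the crosstalks of the same sampled path. The same applies to samples $v^{t,a}$ of $(y^t)$.

Apply (7) and Fano's inequality to sufficiently long pieces of the two paths, and then let $\delta\to0$. For every fixed $T$ we obtain
$$D\big(u^{t,a},v^{t,a}:t\le T\big)\to0\qquad(a\to\infty).\tag{B3}$$

Let $w$ be a finite linear combination of the $\psi(x^t)$ and $\psi(y^t)$, and let $w_a$ be the same combination for the samples. Then $w_a\to w$ weakly. The bounded variables $V_a=\exp(\mathrm iZ_{w_a}+\|w_a\|^2/2)$ have pairings
$$\mathsf Q[A\mathcal E_{w'}V_a]=e^{\mathrm i(w',w_a)}\,\mathsf EA.$$
They therefore converge weakly to $V=\exp(\mathrm iZ_w+\|w\|^2/2)$. On the other hand, (B3) and Pinsker's inequality give $\mathsf E[AV_a]\to\mathsf EA$.

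Thus $\mathsf E[AV]=\mathsf EA$ for all $A$ and $w$. This says that, under $\mathsf P$, the variables $Z_w$ have their Gaussian law and are independent of $Y$. ∎

### 4. Approach to a reference bundle

Given a bundle, put $B^{t,a}=b(S^{t,a})+\sigma_tg^{t,a}$. Define reference states at finite $N$ by
$$R^{0,a}=\operatorname{sgn}g^{0,a},\qquad R^{t+1,a}=\operatorname{sgn}\big(B^{t,a}+\sqrt\alpha\,Z(R^{t,a})\big).$$
They receive the same signals and kicks as the bundle. Adjoin them and take a limit.

Each reference state is a function of $Y$ and the crosstalk of its predecessor. The enlarged list is therefore tame. Moreover, (7) shows that $\mathsf P=\mathsf Q$ on the $\sigma$-field $\mathcal F_R$ generated by $Y$ and the reference crosstalks.

Along a subsequence of $a$, take weak limits
$$S^{t,a}\to x^t,\qquad R^{t,a}\to y^t,\qquad\operatorname{sgn}(B^{t,a}+\sqrt\alpha z)\to\varphi^t.$$
By continuity of $\Phi$, both $(x^t)$ and $(y^t)$ are averaged orbits with the gains $\varphi^t$. We have $y^0=0$. Separation gives $\|x^t\|^2\le1-s$ for $t=1,W+1,\dots$

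**Lemma 4.** *For a bundle of infinite length, $\inf_{t\ge1}\|x^t-y^t\|=0$.*

*Proof.* Define $G_t(q)=E[\varphi^t(Y,z)\varphi^t(Y,z')]$, where $Ezz'=C(q)$. These functions are equicontinuous on $[-1,1]$. By the Hermite expansion, each is a power series in $q$ with nonnegative coefficients.

*Contraction of the Gaussian recursion.* We first show that
$$G_t(q)\le1-c_2\sqrt{1-q}\qquad(0\le q\le1),\tag{B4}$$
with $c_2>0$ independent of $t$. Since $\|B^{t,a}\|\le2+\sigma$, the threshold $-B^{t,a}/\sqrt\alpha$ lies in a fixed bounded interval with probability at least $1/2$. Such a threshold separates $z$ from $z'$ with probability at least a constant times $\sqrt{1-C(q)}$. Convexity gives $1-C(q)\ge(1-C(0))(1-q)$.

This proves (B4) for the gains $\operatorname{sgn}(B^{t,a}+\sqrt\alpha z)$. It passes to their weak limit, because for $q\ge0$ the left side is a nonnegative quadratic form in the gain.

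Choose $r\in[1-s,1)$ so close to $1$ that $G_t(r)\le\lambda r$ for all $t$, with $\lambda<1$. For $0\le u\le v\le r$ with $u<r$, convexity of $G_t$ yields
$$\frac{G_t(v)-G_t(u)}{r-G_t(u)}\le\frac{G_t(r)-G_t(u)}{r-G_t(u)}\cdot\frac{v-u}{r-u}\le\lambda\,\frac{v-u}{r-u}.$$
Consequently, any composition $G$ of $\ell$ of these functions satisfies
$$|G(q)-G(0)|\le G(r)-G(0)\le\lambda^\ell\qquad(|q|\le r).\tag{B5}$$

Since $\mathsf P=\mathsf Q$ on $\mathcal F_R$, (B2) gives $\|y^{t+1}\|^2=G_t(\|y^t\|^2)$. Hence $\|y^t\|^2\le r$ for all $t$.

*Times at which the Gaussian recursion applies.* Regard $(x^t,y^t,\varphi^t)_{t\ge0}$ as a point of a compact metrizable product space, on which the shift by $W$ steps acts continuously. Birkhoff's recurrence theorem states that a continuous self-map of a nonempty compact metric space has a recurrent point [21]. Apply it to the closure of the forward orbit of our point.

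We obtain multiples $t_j$ of $W$ for which the shifted sequences converge to a recurrent point. Its components $(\bar x^t)$ and $(\bar y^t)$ are recurrent averaged orbits. By Lemma 3, $\mathsf P=\mathsf Q$ on the $\sigma$-field $\mathcal F_0$ generated by $Y$ and their crosstalks.

Fix $t$, and consider the products
$$V_j=\Phi(\varphi^{t_j+t},x^{t_j+t})\,\Phi(\varphi^{t_j+t},y^{t_j+t}).$$
Let $V$ be any weak-$*$ limit point. By (B2) and its uniform continuity, $\mathsf Q[A\mathcal E_wV]$ depends on $w$ only through $(w,\psi(\bar x^t))$ and $(w,\psi(\bar y^t))$.

Conditioning $\mathcal E_w$ on $\mathcal F_0$ replaces $w$ by its projection onto the closed span of the images of the two recurrent orbits. This leaves both inner products unchanged. Thus $V$ and $\mathsf Q[V\mid\mathcal F_0]$ have the same pairings, so $V$ is $\mathcal F_0$-measurable and $\mathsf EV=\mathsf Q[V]$.

It follows that $\mathsf EV_j-\mathsf Q[V_j]\to0$. With $q_t=\mathsf Ex^ty^t$, this reads
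$$q_{t_j+t+1}-G_{t_j+t}(q_{t_j+t})\to0.\tag{B6}$$
The same argument proves (B6) for $q_t=\|x^t\|^2$ and for $q_t=\|y^t\|^2$.

At time $t_j+1$, all three quantities lie in $[-r,r]$. By (B5), (B6) and equicontinuity, $\ell$ steps later they are all within $\lambda^\ell+o(1)$ of a common value. Therefore
$$\limsup_j\|x^{t_j+\ell+1}-y^{t_j+\ell+1}\|^2\le4\lambda^\ell.$$
Since $\ell$ is arbitrary, the lemma follows. ∎

### 5. Completion of the proof

Choose $\delta\in(0,1/2)$ with $2H_2(\delta)<\varepsilon^2$. We claim that there is $L_0$ such that every bundle of length at least $L_0$, with any choice of the limits above, satisfies
$$\|x^{t_0}-y^{t_0}\|\le\delta\quad\text{for some }1\le t_0\le L_0.\tag{B7}$$

Otherwise, for every $L$ there is a bundle with $\|x^t-y^t\|>\delta$ for $1\le t\le L$. By weak convergence, we can thin its paths so that
$$\mathsf E\big[(S^{t,a}-R^{t,a})(S^{t,a'}-R^{t,a'})\big]>\delta^2\qquad(a\ne a',\ 1\le t\le L).$$
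Relabel the retained paths and their members of $g$. This affects neither regularity nor tameness. A diagonal sequence in $L$ then gives a bundle of infinite length with $\|x^t-y^t\|\ge\delta$ for all $t\ge1$, contrary to Lemma 4. This proves (B7).

Now suppose that a bundle of length $L\ge L_0$ has all its final steps defective. Include in $Y$ the patterns that attain these defects. Let $\chi_a$ be the corresponding gains in (10), and pass to a subsequence on which $\chi_a\to\chi$ weakly. Continuity of $\Phi$ gives
$$\big|\mathsf E\Phi(\chi,x^L)-E\chi(Y,z)\big|\ge\varepsilon.\tag{B8}$$

Sample the averaged orbit from the time $t_0$ of (B7) onward, obtaining states $u^{t,a}$ for $t_0\le t\le L$. The variable $\operatorname{sgn}(y^{t_0}-U^{t_0,a})$ is $\mathcal F_R$-measurable. The probability that it differs from $u^{t_0,a}$ tends to $\frac12\mathsf E|x^{t_0}-y^{t_0}|\le\delta/2$.

Apply (7) to the $a$-th sampled path together with an increasing number of reference paths. All of these states except $u^{t_0,a}$ are functions of $Y$ and the crosstalks. Hence, for large $a$,
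$$D(u^{L,a})\le H\big(u^{t_0,a}\mid\mathcal F_R\big)\le H_2(\delta).$$
By Pinsker's inequality,
$$\big|\mathsf E\Phi(\chi,u^{L,a})-E\chi(Y,z)\big|\le\sqrt{2H_2(\delta)}<\varepsilon.$$
Since $u^{L,a}\to x^L$ weakly, this contradicts (B8). ∎

## Appendix C: The overlap map

*Fixed points.* For $m\in(0,1)$, the inequality $f(m)>m$ is equivalent to $m^p/\operatorname{erf}^{-1}m>\sqrt{2\alpha}$. The power series of $\operatorname{erf}^{-1}$ has nonnegative coefficients and more than one nonzero term. Hence $pu-\log\operatorname{erf}^{-1}(e^u)$ is strictly concave on $u<0$. For $p\ge2$ it tends to $-\infty$ at both ends. This proves the statements after (5).

*Proof of Lemma 1.* On $\mathcal G_N$, the Gram matrix of any set of at most $3N^{1/5}$ patterns is within $3N^{-2/15}$ of the identity in operator norm. Over any such set, $\sum_\mu m_\mu(S)^2\le1+o(1)$. It follows that $|I(S)|\le2N^{1/5}$, and that the $j$-th largest absolute overlap in $I(S)$ is at most $\sqrt{2/j}$. For $A\subset I(S)$, the same bounds give
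$$\Big\|\sum_{\mu\in A}m_\mu(S)^p\,\xi^{\mu+1}\Big\|\le2\max_{\mu\in A}|m_\mu(S)|^{p-1}.\tag{C1}$$
This proves (i). Part (iii) follows from (C1) with $A=I(S)\setminus\{\mu\}$ and the Lipschitz continuity of $\operatorname{erf}$.

For (ii), keep in $b(S)$ only the $j$ largest terms and the term of index $\mu$, if present. The error is $O(j^{-1/2})$. For fixed $j$, the event $\mathcal G_N$ allows us to replace the site average in (4) by an expectation over independent signs, with error $o(1)$. Average first over $\xi^{\mu+1}$ and use
$$\tfrac12\big|\operatorname{erf}(y+x)-\operatorname{erf}(y-x)\big|\le\operatorname{erf}|x|.$$
Letting $N\to\infty$ and then $j\to\infty$ proves (ii). ∎
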